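# Breakdown and bias of trimmed squares estimation under arbitrary linear dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

High breakdown-point estimators such as the least trimmed squares (LTS) lose their protection under dependence, since one outlier can spoil many residuals. We show that almost all of this loss is avoidable. We consider any model that is linear in independent innovations and rational in its parameters, such as ARMA models with arbitrary roots, cointegrated systems and spatial autoregressions. Under a fraction $\alpha$ of additive and innovation outliers, an estimator built from trimmed sums of squares recovers the covariance structure with relative bias $O(\alpha\log(1/\alpha))$. The constant does not depend on the order, stability or mixing rate of the model, and the logarithm is necessary even for Gaussian ARMA processes. We also determine exactly what fraction of the covariance structure the outliers can destroy. In particular, ARMA models of every order can be estimated with breakdown point 1/2.

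*Keywords:* breakdown point, least trimmed squares, maximum bias, time series

*JEL codes:* C13, C22, C32

## 1 Introduction

Economic data are often both contaminated and dependent. For independent observations, the least trimmed squares (LTS) of Rousseeuw (1985) withstand any fraction of gross errors below one half. Čížek (2004) derived the asymptotic distribution of LTS in nonlinear regression with $\beta$-mixing regressors, with a view to time-series applications. The breakdown point of LTS, however, counts contaminated *equations*, whereas errors occur in *observations*. In an autoregression of order $q$, a fraction $1/(q+1)$ of wrong observations can leave no equation clean. With a moving-average part, one outlier enters all later residuals (Maronna, Martin and Yohai, 2006, Chapter 8; Yang and Sandberg, 2026).

This propagation has been studied for a long time. Kleiner, Martin and Thomson (1979) observed that outliers invisible in the raw series can mask the weak parts of a spectrum, and proposed robust filtering. Genton and Lucas (2003) showed that high breakdown-point regression estimators fail much earlier in time series. Muler, Peña and Yohai (2009) constructed ARMA estimators that limit the propagation. They computed bias curves numerically for first-order models and conjectured robustness to general contamination.

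Non-asymptotic guarantees exist in special cases. Bhatia et al. (2016) treat stable Gaussian AR($q$) processes with a fraction $O(1/(q\log n))$ of obliviously placed outliers, and their constant deteriorates with the range of the spectral density. Chen et al. (2021) study filtering with known dynamics, and Ruwanpathirana and Tyagi (2026) first-order vector autoregressions with corrupted states. To our knowledge, it has remained open how much robustness dependence really costs.

We answer this question for all models that are linear in the innovations and rational in the parameters. Let $\alpha$ be the fraction of outliers, and compare the estimated and true covariance matrices of the whole sample through their relative eigenvalues.

1. The average relative bias can be kept of order $\alpha\log(1/\alpha)$ in every such model, without knowing $\alpha$ (Theorem 3.1).
2. This order is optimal even for Gaussian ARMA processes (Theorem 3.2). For independent, identically distributed Gaussian data the optimal order is $\alpha$ (Chen, Gao and Ren, 2018). Dependence therefore costs exactly one logarithm.
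3. The fraction of eigenvalues that explode, or implode, can be kept at $2\alpha$ by a parameter estimator and at $\alpha$ by an unrestricted one. Both values are optimal (Section 4). For ARMA models this yields breakdown point 1/2.

The main difficulty is that the data must be whitened before outliers become visible. Whitening spreads them over all residuals, and the right filter is unknown. We use the fact that the possible effects of $k$ outliers form a union of $k$-dimensional subspaces. No filter increases their number or their dimension, so we trim subspaces instead of residuals.

Several ingredients are borrowed. Outlier effects are fitted as regressors, as in Chen and Liu (1993). Models are compared pairwise, as in Yatracos (1985), and kept if they fit the data, as in Davies (1995). The amount of trimming is chosen by the principle of Lepski (1990). Lemma 4.2 combines a sampling argument of Clarkson's (1995) type with the minimax theorem; a similar combination appears in Jiang, Munagala and Wang (2020). The lower bound was suggested by the detection threshold of sparse regression (Reeves, Xu and Zadik, 2019), but its proof is different.

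Section 2 introduces the model, the assumptions and the estimator. Sections 3 and 4 contain the results on bias and breakdown. All proofs are in the Appendix.

## 2 Trimmed squares in models with dependent errors

We observe a single vector $y\in\mathbb R^n$, $n\ge3$, given by

$$y=h(\beta^0)+\Gamma(\beta^0)(\varepsilon+v)+u. \tag{1}$$

Here $\beta^0\in B\subseteq\mathbb R^p$ is the parameter and $h(\beta)\in\mathbb R^n$ is the regression function. The vector $\varepsilon\in\mathbb R^N$ contains the innovations, and the $n\times N$ matrix $\Gamma(\beta)$ describes the dependence. The vectors $u$ and $v$ contain the additive and innovation outliers of Fox (1972). We write $\Sigma_\beta=\Gamma(\beta)\Gamma(\beta)^\top$, $\Sigma_0=\Sigma_{\beta^0}$ and $\Gamma_0=\Gamma(\beta^0)$. Further, $\|z\|_W^2=z^\top Wz$, and $\|z\|_0$ is the number of nonzero entries of $z$.

Since $\Sigma_0$ may be arbitrarily ill-conditioned, errors are measured in relative terms. For $\Sigma\succ0$ and $\Sigma'\succeq0$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. For $\Lambda\ge1$, put

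$$d(\Sigma,\Sigma')=\frac1n\sum_{j=1}^n\big(1-\min\{\lambda_j,1/\lambda_j\}\big),$$

$$b_\Lambda(\Sigma,\Sigma')=\frac1n\max\big(\#\{j:\lambda_j>\Lambda\},\ \#\{j:\lambda_j<1/\Lambda\}\big).$$

Thus $d$ is the average relative error of the variances. The quantity $b_\Lambda$ is the fraction of directions in which the variance explodes, or implodes, by more than the factor $\Lambda$.

### 2.1 Assumptions

The assumptions concern the distribution of the innovations (D), the model (H) and the contamination (C). Fix a constant $K\ge1$.

**Assumption D.** The $\varepsilon_i$ are independent with mean 0 and variance 1. They have densities bounded by $K$, and $\mathsf E\exp(\varepsilon_i^2/K^2)\le2$.

**Assumptions H**

**H1** We have $n\le N\le Kn$, the set $B$ is semialgebraic, and $\Sigma_\beta$ is nonsingular on $B$.

**H2** The entries of $h(\beta)$ and $\Gamma(\beta)$ are ratios of polynomials of degree at most $D\ge1$, with a common denominator that does not vanish on $B$.

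**Assumption C.** We have $\|u\|_0+\|v\|_0\le k^0=\alpha n$ for an integer $k^0\le n$. Otherwise $u$ and $v$ are arbitrary, and they may depend on $\varepsilon$.

Stationarity, mixing, compactness and identification are not assumed. Only $\log D$ enters the results, so $D$ may be any power of $n$. Assumptions H cover, for example:

- rational regression functions $h_i(\beta)=h(x_i,\beta)$ with arbitrary fixed regressors;
- vector ARMA and cointegrated systems, in which $u$ may contaminate single cells;
- unobserved-components models and spatial autoregressions;
- unknown lags and break dates, since a function of a parameter with $n$ possible values is a polynomial of degree below $n$.

Heavy-tailed symmetric innovations can be accommodated by counting those above a fixed level as innovation outliers and rescaling $\Gamma$.

Our leading example is the **ARMA model of order $q\ge1$**. Let $\phi$ and $\theta$ be real polynomials of degree at most $q$ with $\phi(0)=1$ and $\theta(0)\ne0$. Their roots are unrestricted. With $J$ the $n\times n$ lag matrix, put

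$$\Gamma=\phi(J)^{-1}\theta(J),\qquad h=\phi(J)^{-1}\zeta,$$

where $\zeta$ vanishes beyond its first $q$ entries and represents the initial conditions. Then $p=3q+1$ and $D=n$. The (pseudo-)spectral density is $f(\omega)=|\theta(e^{i\omega})/\phi(e^{i\omega})|^2$. Integrals over frequencies are taken with respect to the uniform probability on $[0,2\pi)$.

**Proposition 2.1** *Consider two ARMA models of order $q$ with matrices $\Sigma,\Sigma'$ and spectra $f,f'$. The empirical distribution function of the eigenvalues of $\Sigma^{-1}\Sigma'$ and the distribution function of $f'/f$ differ by at most $2q/n$. Consequently,*

$$\Big|d(\Sigma,\Sigma')-\int\frac{|f-f'|}{\max\{f,f'\}}\Big|\le\frac{4q}n.$$

*Proof:* See Appendix A. □

### 2.2 Definition of the estimator

Under $\beta$, the possible effects of $k$ outliers form the set $O_k(\beta)=\{u+\Gamma(\beta)v:\|u\|_0+\|v\|_0\le k\}$. For $W\succ0$, define the trimmed sums of squares

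$$S_k(\beta,W)=\min_{o\in O_k(\beta)}\|y-h(\beta)-o\|_W^2,\qquad S_k(W)=\inf_{\beta\in B}S_k(\beta,W).$$

If $\Gamma=W=I$, then $S_k(\beta,I)$ is the sum of the $n-k$ smallest squared residuals, which is the LTS objective function. In general we use many weights $W$. Let $\mathcal W$ consist of the matrices

$$(a\Sigma_\beta+a'\Sigma_\gamma)^{-1}\qquad\text{and}\qquad W_{\beta\gamma}=\Sigma_\beta^{-1}\big[I+(\Sigma_\gamma\Sigma_\beta^{-1})^n\big]^{-1},$$

where $\beta,\gamma\in B$ and $a,a'>0$. In coordinates in which $\Sigma_\beta=I$ and $\Sigma_\gamma=\operatorname{diag}(\lambda_j)$, we have $W_{\beta\gamma}=\operatorname{diag}\{1/(1+\lambda_j^n)\}$. This weight is positive definite and selects the directions in which $\gamma$ predicts less variance than $\beta$.

Fix $\delta\in(0,1)$ and a constant $A$. For $0\le k\le n$, put

$$\bar p=p\log(nD)+\log(1/\delta),\qquad \rho_k=k\log(en/k)+\bar p,$$

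with $\rho_0=\bar p$. Let $B_k$ be the set of $\beta\in B$ such that every $W\in\mathcal W$ with $W\preceq\Sigma_\beta^{-1}$ satisfies

$$S_k(\beta,W)\le S_k(W)+A\rho_k, \tag{2}$$

$$|S_k(W)-\operatorname{tr}(W\Sigma_\beta)|\le A\big(\rho_k+\sqrt{n\bar p}\big), \tag{3}$$

$$S_k(W)\ge re^{-An/r}-1\quad\text{if $r\ge1$ and $W\Sigma_\beta$ has at least $2k+1+r$ eigenvalues $\ge\tfrac12$}. \tag{4}$$

By (2), $\beta$ nearly minimizes each trimmed sum of squares. By (3) and (4), the minimum has the size that $\beta$ predicts.

Let $\hat k$ be the smallest $k$ for which $\bigcap_{l=k}^nB_l$ is not empty. The estimator $\hat\beta$ is any element of this intersection, and is arbitrary if there is no such $k$. All sets defining the estimators in this paper are semialgebraic, so measurable selections exist.

## 3 Maximum bias

The first result bounds the errors in the dependence structure and in the regression function.

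**Theorem 3.1** *Let Assumptions D, H and C hold and let $\bar p\le n$. There are constants $A$ and $C$, depending only on $K$, and an event of probability at least $1-\delta$, depending only on $\varepsilon$, on which the following hold.*

*(i) $\beta^0\in B_k$ for all $k\ge k^0$. In particular, $\hat k\le k^0$.*

*(ii)*
$$d(\Sigma_0,\Sigma_{\hat\beta})\le C\Big\{\alpha\log\frac e\alpha+\sqrt{\frac{\bar p}n}\Big\}.$$

*(iii) With $W=(\Sigma_0+\Sigma_{\hat\beta})^{-1}$, there are $o\in O_{k^0}(\beta^0)$ and $\hat o\in O_{k^0}(\hat\beta)$ such that*
$$\frac1n\big\|h(\hat\beta)-h(\beta^0)+\hat o-o\big\|_W^2\le C\Big\{\alpha\log\frac e\alpha+\frac{\bar p}n\Big\}.$$

*Proof:* See Appendix B. □

The model enters only through the sampling terms containing $\bar p/n$. Some allowance like $\hat o-o$ is unavoidable in (iii), since regression functions that differ by outlier effects cannot be distinguished. For $\Gamma=\sigma I$, part (iii) bounds the sum of the $n-2k^0$ smallest squared errors of the fitted values.

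One might expect the logarithm to disappear for Gaussian innovations if sums of squares were replaced by medians, as it does for independent data. The next theorem shows that no method removes it.

**Theorem 3.2** *There are absolute constants $c,C>0$ with the following property. Consider the ARMA model of order $q\ge5$ with standard normal innovations. Let $0<\alpha=k^0/n\le1/5$ and $n\ge C/\alpha^2$. For every estimator $\hat\Sigma\succeq0$, there are a parameter with all roots of $\phi$ and $\theta$ outside the closed unit disc, and a contamination with $v=0$ and $\|u\|_0\le k^0$, such that*

$$P\Big(d(\Sigma_0,\hat\Sigma)\ge c\,\alpha\log\min\{q,1/\alpha\}\Big)\ge\frac14.$$

*Proof:* See Appendix B. □

For $q\ge1/\alpha$ this matches the bias term of Theorem 3.1(ii). The proof constructs an autoregression in which a few outliers imitate white measurement noise added to all observations.

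## 4 Breakdown point

Theorem 3.1(ii) is informative for small $\alpha$. For large contamination, we ask how many directions can be lost.

**Theorem 4.1** *For every $\eta>0$ there are $\Lambda$ and $n_0$, depending only on $\eta$ and $K$, such that for $n\ge n_0$, under the assumptions and on the event of Theorem 3.1,*

$$b_\Lambda(\Sigma_0,\Sigma_{\hat\beta})\le2\alpha+\eta.$$

*Proof:* See Appendix C. □

The factor 2 can be removed if the estimate need not belong to the model. Let $\beta\in B$, and let $Z$ consist of any linearly independent columns of $[I,\Gamma(\beta)]$, possibly none. The corresponding *trimmed precision matrix* is

$$Q=\Sigma_\beta^{-1}-\Sigma_\beta^{-1}Z(Z^\top\Sigma_\beta^{-1}Z)^{-1}Z^\top\Sigma_\beta^{-1},$$

so that $\|z\|_Q^2=\min_a\|z-Za\|^2_{\Sigma_\beta^{-1}}$. Let $\mathcal Q$ be the set of such $Q$ with $\|y-h(\beta)\|_Q^2\le2N$. It contains $0$. For an integer $m\ge1$ and $\tau=1/(1+\|y\|^2)$, let $\mathcal K$ be the closure of

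$$\big\{(\tau I+Q_1+\dots+Q_{m^2})^{-1}:Q_i\in\mathcal Q\big\}.$$

The next lemma says that a bounded number of trimmed fits dominate all the others in nearly all directions.

**Lemma 4.2** *There is $\tilde\Sigma\in\mathcal K$ such that, for every $Q\in\mathcal Q$, the matrix $Q\tilde\Sigma$ has at most $4n/m$ eigenvalues above 1.*

*Proof:* See Appendix C. □

Any such $\tilde\Sigma$ is our second estimator. It requires no knowledge of $\alpha$ or $K$.

**Theorem 4.3** *Let Assumptions D, H and C hold and let $p\log(nD)\le n$. For $\eta>0$, take $m=\lceil4/\eta\rceil$. There are positive $\Lambda$, $n_0$ and $c$, depending only on $\eta$ and $K$, such that for $n\ge n_0$, with probability at least $1-3e^{-cn}$,*

$$b_\Lambda(\Sigma_0,\tilde\Sigma)\le\alpha+\eta.$$

*Proof:* See Appendix C. □

Thus, up to $\eta n$, the numbers of exploding and of imploding directions are each at most the number of outliers, however far their effects propagate. Neither theorem can be improved.

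**Proposition 4.4** *Consider the Gaussian model with $h=0$ and $\Gamma(\sigma)=\operatorname{diag}(\sigma I_j,I_{n-j})$, $\sigma>0$. Fix $\Lambda\ge1$ and an estimator $\hat\Sigma$. In each case below, the inequality holds with probability at least 1/2 for some $\sigma$ and some contamination satisfying Assumption C.*

*(i) If $j=k^0$, then $b_\Lambda(\Sigma_0,\hat\Sigma)\ge\alpha$.*

*(ii) If $j=2k^0\le n$ and $\hat\Sigma=\Sigma_{\hat\sigma}$, then $b_\Lambda(\Sigma_0,\hat\Sigma)\ge2\alpha$.*

*Proof:* See Appendix C. □

### 4.1 Implications

By Proposition 4.4, the extreme relative eigenvalues cannot be protected in general. Their median stays bounded as long as $b_\Lambda<1/2$. With this criterion, the best breakdown point that can be guaranteed over all models is **exactly 1/2** for unrestricted estimators and **exactly 1/4** for parameter estimators.

In ARMA models the relative eigenvalues are tied together, and $\hat\beta$ itself reaches 1/2 in the classical sense of a bounded error.

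**Corollary 4.5** *In the ARMA model of order $q$, let $f$ and $\hat f$ be the spectra of $\beta^0$ and $\hat\beta$. Under the assumptions and on the event of Theorem 3.1,*

$$\int\frac{|\hat f-f|}{\max\{\hat f,f\}}\le C\Big\{\alpha\log\frac e\alpha+\sqrt{\frac{q\log n+\log(1/\delta)}n}\Big\}.$$

*If $\alpha\le1/2-\eta$ and $n\ge n_0$, then also $\int|\log(\hat f/f)|\le C'q$. Here $C$ depends only on $K$, while $C'$ and $n_0$ depend only on $\eta$ and $K$.*

*Proof:* See Appendix C. □

In particular, $\exp\int\log f$ is estimated within a bounded factor for every $\alpha<1/2$, uniformly over the roots. For a stationary process this quantity is the one-step prediction variance. No estimator achieves this at $\alpha=1/2$, by the example in Proposition 4.4(ii) with $j=n$.

Linearity in the innovations cannot be dropped. Consider $y_t=\beta\operatorname{sgn}(y_{t-1}\cdots y_{t-q})+\varepsilon_t$ with symmetric errors. Changing the signs of $y_1,y_{q+2},y_{2q+3},\dots$ turns a sample with parameter $\beta$ into one with parameter $-\beta$. Making half of these changes gives a sample compatible with both. Hence the breakdown point in this model is asymptotically at most $1/(2q+2)$.

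## 5 Conclusion

For models linear in the innovations, the decay of robustness with order and persistence comes from trimming residuals and is not inherent in the estimation problem. Trimming outlier effects gives bias and breakdown bounds that do not depend on the model and are optimal over the class considered.

These results describe what is statistically attainable. We give no polynomial-time algorithm, and the constant $A$ is not explicit. We do not claim that the factor $\log(nD)$ in the sampling terms, or the logarithm in Theorem 3.1(iii), is necessary.

## Appendix

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$. For a symmetric matrix $X$, let $\iota(X)$ be the number of its positive eigenvalues. Then

$$\iota(X+Y)\le\iota(X)+\iota(Y), \tag{5}$$

because $X+Y$ is nonpositive on the intersection of subspaces on which $X$ and $Y$ are. The number of eigenvalues of $\Sigma^{-1}\Sigma'$ above $s$ equals $\iota(\Sigma'-s\Sigma)$.

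We use three published results. The first two hold under Assumption D.

**F1** (Hanson–Wright inequality; Rudelson and Vershynin, 2013, Theorem 1.1). For a fixed matrix $M$ and $x>0$, with probability at least $1-2e^{-x}$,
$$|\varepsilon^\top M\varepsilon-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x).$$

**F2** (Rudelson and Vershynin, 2015, Theorem 1.1). If $P_r$ is an orthogonal projection of rank $r$, the density of $P_r\varepsilon$ is at most $C^r$. By the formula for the volume of a ball, $P(\|P_r\varepsilon\|^2\le sr)\le(Cs)^{r/2}$.

**F3** (Warren, 1968; Goldberg and Jerrum, 1995). Any $j$ polynomials of degree at most $\Delta$ in $\ell$ real variables take at most $(8e\Delta j)^\ell$ sign patterns in $\{-1,0,1\}^j$.

## A Lemmas on quadratic forms and eigenvalues

A matrix function is *rational of degree $\Delta$* if its entries are ratios of polynomials of degree at most $\Delta$ with a common denominator. Degrees add under sums and products. Inverting a matrix of size at most $n$, or taking an $n$th power, multiplies the degree by at most $n$.

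Let $\mathcal M$ be a nonrandom set of symmetric $N\times N$ matrices with $0\preceq M\preceq I$. We say that it has *complexity at most $\chi$* if it is covered by the ranges of at most $e^a$ rational functions of $\ell\ge1$ variables and degree $\Delta\ge1$, where $a+\ell\log(N\Delta)\le\chi$.

**Lemma A.1** *Let $\mathcal M$ have complexity at most $\chi$, let $0<t\le N^2$, and put $x=\chi+t$. With probability at least $1-e^{-t}$, every $M\in\mathcal M$ satisfies:*

*(i) $|\varepsilon^\top M\varepsilon-\operatorname{tr}M|\le C(\sqrt{x\operatorname{tr}M}+x)$;*

*(ii) if $M$ has at least $r\ge1$ eigenvalues $\ge1/2$, then $\varepsilon^\top M\varepsilon\ge r\exp(-C-Cx/r)-1$.*

*Proof:* By F1, there is $C_0\ge4$ such that $\|\varepsilon\|^2\le C_0N^2$ with probability at least $1-e^{-t}/3$.

Take a grid of mesh $1/(C_0N^3)$ in $[-1,1]$. Consider one of the rational functions, with numerators $P_{ij}$ and denominator $\pi$. The signs of $\pi$ and of $P_{ij}-g\pi$, for all grid points $g$, determine each entry up to the mesh. There are at most $CN^5$ such polynomials. Choose one member of $\mathcal M$ for each function and each sign pattern realized by a member of $\mathcal M$. By F3, this gives a set $\mathcal M'\subseteq\mathcal M$ with at most $e^{C\chi}$ elements.

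Every $M\in\mathcal M$ is within $1/(C_0N^2)$ of some $M'\in\mathcal M'$ in operator norm. Their traces, and on the above event their quadratic forms in $\varepsilon$, differ by at most 1. Since $\|M'\|_F^2\le\operatorname{tr}M'$, F1 and a union bound give (i) outside a further event of probability $e^{-t}/3$.

In case (ii), $M'$ has $r$ eigenvalues $\ge1/4$. Hence $\varepsilon^\top M'\varepsilon\ge\|P_r\varepsilon\|^2/4$, where $P_r$ projects on $r$ leading eigenvectors of $M'$. Apply F2 with $s=\exp(-C-Cx/r)$ and sum over $M'$ and $r\le N$. For $C$ large, the total probability is at most $e^{-t}/3$. □

**Lemma A.2** *Let $0\prec W\preceq\Sigma_0^{-1}$ and let $Z$ have $j\ge0$ linearly independent columns. Put*

$$M_W=\Gamma_0^\top W\Gamma_0,\qquad \Pi=\Gamma_0^\top WZ(Z^\top WZ)^{-1}Z^\top W\Gamma_0.$$

*Then $0\preceq\Pi\preceq M_W\preceq I$ and $\operatorname{rank}\Pi\le j$. Every $z$ in the column space of $Z$ satisfies*

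$$\|\Gamma_0\varepsilon+z\|_W^2\ge\varepsilon^\top(M_W-\Pi)\varepsilon,\qquad (z^\top W\Gamma_0\varepsilon)^2\le\|z\|_W^2\,\varepsilon^\top\Pi\varepsilon.$$

*If $W\Sigma_0$ has at least $j+r$ eigenvalues $\ge1/2$, then $M_W-\Pi$ has at least $r$.*

*Proof:* We have $M_W\preceq\Gamma_0^\top(\Gamma_0\Gamma_0^\top)^{-1}\Gamma_0\preceq I$. The form $\varepsilon^\top\Pi\varepsilon$ is the squared $W$-length of the $W$-orthogonal projection of $\Gamma_0\varepsilon$ on the column space of $Z$. This gives all the inequalities. The last claim holds because $M_W$ and $W\Sigma_0$ have the same nonzero eigenvalues and $\Pi$ has rank at most $j$. □

*Proof of Proposition 2.1:* Put $a_1=\theta\phi'$ and $a_2=\phi\theta'$, where primes refer to the second model. The eigenvalues of $\Sigma^{-1}\Sigma'$ are the squared singular values of $X=a_1(J)^{-1}a_2(J)$.

For $|z|=1$, the matrix $U=J+ze_1e_n^\top$ is unitary, and its eigenvalues are the $n$th roots of $z$. For all but finitely many $z$, the normal matrix $Y=a_1(U)^{-1}a_2(U)$ exists. Its squared singular values are the values of $f'/f$ at these roots.

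Each $a_i(U)-a_i(J)$ vanishes outside its first $2q$ rows, and

$$a_1(J)(X-Y)=a_2(J)-a_2(U)+\{a_1(U)-a_1(J)\}Y.$$

Hence $X-Y$ has rank at most $2q$. The numbers of singular values of $X$ and $Y$ above any level therefore differ by at most $2q$. Averaging over uniform $z$ proves the first claim. The second follows because $1-\min\{\lambda,1/\lambda\}$ has total variation 2. □

## B Proof of the bias bounds

*Proof of Theorem 3.1:* (i) Let $k\ge k^0$, and let $W\in\mathcal W$ satisfy $W\preceq\Sigma_0^{-1}$. Put $o^0=u+\Gamma_0v$, which belongs to $O_k(\beta^0)$. For $\gamma\in B$ and $o\in O_k(\gamma)$,

$$y-h(\gamma)-o=\Gamma_0\varepsilon+z,\qquad z=h(\beta^0)-h(\gamma)+o^0-o. \tag{6}$$

The vector $z$ lies in the column space of a matrix $Z$ formed by at most $2k+1$ linearly independent columns of

$$[\,h(\beta^0)-h(\gamma),\ I,\ \Gamma_0,\ \Gamma(\gamma)\,].$$

Lemma A.2 therefore gives

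$$\inf_{\gamma,Z}\varepsilon^\top(M_W-\Pi)\varepsilon\le S_k(W)\le S_k(\beta^0,W)\le\varepsilon^\top M_W\varepsilon. \tag{7}$$

For each type of weight and each choice of column indices, $M_W$ and $\Pi$ are rational functions of at most $3p+2$ variables, of degree at most $(nD)^C$. The number of choices of indices is at most

$$\Big\{\frac{e(1+n+2N)}{2k+1}\Big\}^{2k+1}\le e^{C\rho_k}.$$

So the set of all $M_W$ has complexity at most $C\bar p$. The sets of all $\Pi$ and of all $M_W-\Pi$ have complexity at most $C\rho_k$.

Apply Lemma A.1 to these sets for $k=0,\dots,n$, with $t=\log\{3(n+1)/\delta\}$. Note that $\operatorname{tr}M_W=\operatorname{tr}(W\Sigma_0)\le n$ and $\operatorname{tr}\Pi\le2k+1$. With probability at least $1-\delta$, simultaneously for all these matrices,

$$|\varepsilon^\top M_W\varepsilon-\operatorname{tr}(W\Sigma_0)|\le C\sqrt{n\bar p},\qquad \varepsilon^\top\Pi\varepsilon\le C\rho_k. \tag{8}$$

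Together with (7), this gives (2) and (3) for $\beta^0$ if $A$ is large.

If $W\Sigma_0$ has $2k+1+r$ eigenvalues $\ge1/2$, then each $M_W-\Pi$ has at least $r$. On the same event, Lemma A.1(ii) and (7) give $S_k(W)\ge r\exp(-C-C\rho_k/r)-1$. Since $\rho_k\le2n$ and $r\le n$, this implies (4) for large $A$.

This proves (i). From now on $k=k^0$, and both $\beta^0$ and $\hat\beta$ belong to $B_k$.

(ii) Let $\beta,\gamma\in B_k$, and let $\lambda_j$ be the eigenvalues of $\Sigma_\beta^{-1}\Sigma_\gamma$. Since $1/(1+\lambda^n)\le\min\{1,1/\lambda\}$, we have $W_{\beta\gamma}\preceq\Sigma_\beta^{-1}$ and $W_{\beta\gamma}\preceq\Sigma_\gamma^{-1}$. Condition (3) thus applies to both parameters with the same statistic $S_k(W_{\beta\gamma})$, and

$$\sum_j\frac{1-\lambda_j}{1+\lambda_j^n}=\operatorname{tr}\{W_{\beta\gamma}(\Sigma_\beta-\Sigma_\gamma)\}\le2A\big(\rho_k+\sqrt{n\bar p}\big).$$

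We have $(1-\lambda)\lambda^n\le1/n$ for $\lambda\le1$ and $(\lambda-1)/\lambda^n\le1/n$ for $\lambda\ge1$. Hence $(1-\lambda)_+\le(1-\lambda)/(1+\lambda^n)+1/n$, and

$$\sum_j(1-\lambda_j)_+\le2A\big(\rho_k+\sqrt{n\bar p}\big)+1.$$

Exchanging $\beta$ and $\gamma$ gives the same bound for $\sum_j(1-1/\lambda_j)_+$. The two sums add up to $n\,d(\Sigma_\beta,\Sigma_\gamma)$, which proves (ii).

(iii) The weight $W=(\Sigma_0+\Sigma_{\hat\beta})^{-1}$ belongs to $\mathcal W$ and is dominated by both inverses. Let $\hat o$ attain $S_k(\hat\beta,W)$, and define $z$ by (6) with $\gamma=\hat\beta$ and $o=\hat o$. By (2) and (7),

$$\|\Gamma_0\varepsilon+z\|_W^2\le\|\Gamma_0\varepsilon\|_W^2+A\rho_k.$$

By Lemma A.2 and (8), $\|z\|_W^2\le2\|z\|_W\sqrt{C\rho_k}+A\rho_k$. Hence $\|z\|_W^2\le C\rho_k$. □

The lower bound rests on the following lemma. Call a measurable $F:\mathbb R^T\to\mathbb R$ *Hamming–Lipschitz* if $|F(x)-F(x')|\le\|x-x'\|_0$ for all $x,x'$. Such a function is bounded.

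**Lemma B.1** *Let $Q\succ0$ be a symmetric circulant $T\times T$ matrix. Put $R=Q/Q_{11}$ and $\vartheta=\sum_l(R^{1/2})_{1l}^2R_{1l}^2$. If $F$ is Hamming–Lipschitz and $x\sim N(0,Q^{-1})$, then for every $L>0$,*

$$\big|\mathsf E\{F(x)(x^\top Q^2x-\operatorname{tr}Q)\}\big|\le\frac{TQ_{11}}{L^2}\big(2+e^{L^2/2}\sqrt\vartheta\big).$$

*Proof:* Write $x=Q^{-1/2}g$ with $g$ standard normal, and put $G(g)=F(Q^{-1/2}g)$. The vectors $a_i=R^{1/2}e_i$ have unit length and satisfy $\sum_ia_ia_i^\top=R$. Since $Q^{-1/2}a_i$ is a multiple of $e_i$, the function $G$ varies by at most 1 on every line parallel to $a_i$.

The Hermite expansion of $G$ provides symmetric tensors $G_j$ such that

$$\mathsf E\,G(g+z)=\sum_{j\ge0}\frac{\langle G_j,z^{\otimes j}\rangle}{j!},\qquad \mathsf E\,G(g)^2=\sum_{j\ge0}\frac{\|G_j\|^2}{j!}.$$

Here $G_2=\mathsf E\{G(g)(gg^\top-I)\}$, so the quantity to be bounded is $Q_{11}|\langle G_2,R\rangle|$.

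Put $U_j=\sum_ia_i^{\otimes j}$, so that $U_2=R$. Average the inequalities $|\mathsf EG(g\pm La_i)-\mathsf EG(g)|\le1$ over the sign and sum over $i$. This gives

$$\Big|\frac{L^2}2\langle G_2,R\rangle+\sum_{j\ge4,\ j\text{ even}}\frac{L^j}{j!}\langle G_j,U_j\rangle\Big|\le T. \tag{9}$$

It remains to bound the terms with $j\ge4$. Integrating out the component of $g$ along $a_i$ replaces $G_j$ by $(I-a_ia_i^\top)^{\otimes j}G_j$. The conditional variance of $G$ along $a_i$ is at most $1/4$. Hence

$$\frac14\ge\sum_{j\ge1}\frac{\langle G_j,\{I-(I-a_ia_i^\top)^{\otimes j}\}G_j\rangle}{j!}\ge\sum_{j\ge1}\frac{\langle G_j,(a_ia_i^\top\otimes I^{\otimes(j-1)})G_j\rangle}{j!}.$$

Put $\mathcal R_j=R^{1/2}\otimes R^{1/2}\otimes I^{\otimes(j-2)}$. Sum the last display over $i$, and use the symmetry of $G_j$ and the inequality $R^{1/2}\otimes R^{1/2}\preceq(R\otimes I+I\otimes R)/2$. We obtain

$$\sum_{j\ge2}\frac{\langle G_j,\mathcal R_jG_j\rangle}{j!}\le\frac T4.$$

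For even $j\ge4$, since $|R_{il}|\le1$,

$$\langle U_j,\mathcal R_j^{-1}U_j\rangle=\sum_{i,l}(R^{1/2})_{il}^2R_{il}^{j-2}\le T\vartheta.$$

By the Cauchy–Schwarz inequality, the series in (9) is at most $(T/4)^{1/2}(e^{L^2}T\vartheta)^{1/2}$ in absolute value. Inserting this into (9) proves the lemma. □

*Proof of Theorem 3.2:* **1. The two models.** Let $\nu=\lfloor\log_5\min\{q,1/\alpha\}\rfloor\ge1$ and

$$w(\omega)=\prod_{i=0}^{\nu-1}\{2+\cos(5^i\omega)\}^2.$$

This is a positive trigonometric polynomial of degree $q_0=(5^\nu-1)/2\le\min\{q,1/\alpha\}$. An integer has at most one expansion in powers of 5 with digits in $\{-2,\dots,2\}$. The Fourier coefficients of $w$ and of $\sqrt w$ are therefore products of those of their factors. In particular, $\bar w=\int w=(9/2)^\nu$, while $\max w=9^\nu$.

Put $s^*=\alpha\nu/(81\bar w)$. Since $\alpha\le5^{-\nu}$, we have $s^*w\le2^{-\nu}$. Consider the spectra

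$$f_s=1/w+s,\qquad 0\le s\le s^*.$$

By the Fejér–Riesz theorem, they belong to ARMA models of order $q_0$ with all roots outside the closed unit disc. Let $\Sigma$ and $\Sigma'$ be the matrices of the models $f_0$ and $f_{s^*}$. By Proposition 2.1, for $n\ge C/\alpha^2$,

$$d(\Sigma,\Sigma')\ge\int\frac{s^*w}{1+s^*w}-\frac{4q_0}n\ge\frac23\cdot\frac{\alpha\nu}{81}-\frac{4}{\alpha n}\ge\frac{\alpha\nu}{200}. \tag{10}$$

**2. A coupling on the circle.** Let $T>5^\nu$. Let $Q_s$ be the circulant matrix whose eigenvalues are the values of $1/f_s=w/(1+sw)$ at the frequencies $2\pi l/T$. Then $Q_s^{-1}=Q_0^{-1}+sI$ and $(Q_s)_{11}\le\bar w$. Define $R_s$ and $\vartheta_s$ as in Lemma B.1.

At lags $0$ and $\pm1$, the Fourier coefficients of $2+\cos\omega$ are $2$ and $1/2$, and those of its square are $9/2$ and $2$. By the product structure, $\vartheta_0=\kappa^\nu$, where

$$\kappa=\frac{4+2\cdot\frac14\cdot(4/9)^2}{9/2}=\frac{664}{729}.$$

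The eigenvalues of $R_s$ and $R_0$ agree within the factor $1+2^{-\nu}$ and have mean 1. So the entries of $R_s-R_0$ are at most $2^{-\nu}$ in absolute value. By Parseval's identity, the first row of $R_s^{1/2}-R_0^{1/2}$ has length at most $2^{-\nu}$. The triangle inequality now gives

$$\sqrt{\vartheta_s}\le\kappa^{\nu/2}+2\cdot2^{-\nu}\le3\kappa^{\nu/2}.$$

The score of the family $N(0,Q_s^{-1})$ is $(x^\top Q_s^2x-\operatorname{tr}Q_s)/2$. Apply Lemma B.1 with $L^2=\nu\log(1/\kappa)\ge0.093\nu$. For every Hamming–Lipschitz $F$,

$$\Big|\frac{d}{ds}\mathsf E_sF\Big|\le\frac{5T\bar w}{2L^2}\le\frac{27T\bar w}\nu,\qquad\text{so}\qquad|\mathsf E_{s^*}F-\mathsf E_0F|\le\frac{T\alpha}3.$$

By the Kantorovich–Rubinstein theorem (Villani, 2003, Theorem 1.14), the minimal transport cost for a lower semicontinuous metric equals the largest difference of expectations of 1-Lipschitz functions. Hence the two Gaussian laws have a coupling with $\mathsf E\|x-x'\|_0\le T\alpha/3$.

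**3. A coupling of the stationary samples.** Rotate both vectors by the same uniformly random cyclic shift. Their laws are unchanged, and each coordinate now disagrees with probability at most $\alpha/3$. By Markov's inequality, the first $n$ coordinates contain more than $k^0$ disagreements with probability at most $1/3$.

As $T\to\infty$, the laws of these $n$ coordinates converge in total variation to those of the stationary Gaussian processes with spectra $f_0$ and $f_{s^*}$. So the two stationary samples have a coupling $(x,x')$ with $P(\|x-x'\|_0\le k^0)\ge1/2$.

**4. Conclusion.** Let $N_{\Sigma,\Sigma'}(s)=\iota(\Sigma'-e^s\Sigma)+\iota(\Sigma-e^s\Sigma')$ count the relative eigenvalues with $|\log\lambda_j|>s$. Then

$$n\,d(\Sigma,\Sigma')=\int_0^\infty N_{\Sigma,\Sigma'}(s)e^{-s}\,ds.$$

By (5), $N_{\Sigma,\Sigma'}(2s)\le N_{\Sigma,\hat\Sigma}(s)+N_{\Sigma',\hat\Sigma}(s)$. Therefore

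$$d(\Sigma,\Sigma')\le2\{d(\Sigma,\hat\Sigma)+d(\Sigma',\hat\Sigma)\}. \tag{11}$$

Under the first model, let the contamination replace $x$ by $x'$ whenever $\|x-x'\|_0\le k^0$. Under the second model, let $x'$ be observed without contamination. With probability at least 1/2 the data coincide. By (10) and (11), under one of the models the error is then at least $\alpha\nu/800$ with probability at least 1/4.

A causal stationary ARMA sample has the form (1) with a random initial vector $\zeta$ independent of $\varepsilon$. The same bound thus holds for some fixed $\zeta$. Finally, $\nu\ge c\log\min\{q,1/\alpha\}$. □

## C Proof of the breakdown results

*Proof of Theorem 4.1:* Let $k=k^0$, $\beta,\gamma\in B_k$ and $r=\lceil\eta n/2\rceil$. Suppose that $\Sigma_\beta^{-1}\Sigma_\gamma$ has at least $2k+1+r$ eigenvalues below $1/\Lambda$.

Put $W=(\Sigma_\beta+\Lambda\Sigma_\gamma)^{-1}$. Then $W\preceq\Sigma_\beta^{-1}$, and $W\Sigma_\beta$ has at least $2k+1+r$ eigenvalues $\ge1/2$. Moreover, $\Lambda W\in\mathcal W$ and $\Lambda W\preceq\Sigma_\gamma^{-1}$. Condition (4) for $\beta$ and condition (3) for $\gamma$ give

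$$\frac{\eta n}2e^{-2A/\eta}-1\le S_k(W)=\frac{S_k(\Lambda W)}\Lambda\le\frac{(1+3A)n}\Lambda.$$

This is false once $n$ and $\Lambda$ exceed constants depending on $\eta$ and $K$. So at most $2k+r\le2k+\eta n$ eigenvalues lie below $1/\Lambda$. Apply this to $(\beta^0,\hat\beta)$ and to $(\hat\beta,\beta^0)$. □

*Proof of Lemma 4.2:* Let $X_0,\dots,X_m\succeq0$ have sum $S$, with Moore–Penrose inverse $S^+$. Then $\iota(2X_i-S)$ is the number of eigenvalues of $S^+X_i$ above $1/2$. Hence

$$\sum_i\iota(2X_i-S)\le2\operatorname{tr}(S^+S)\le2n.$$

If the $X_i$ are independent and identically distributed, symmetry gives

$$\mathsf E\,\iota(X_0-X_1-\dots-X_m)\le2n/m. \tag{12}$$

Let $\mathcal Q_0\subseteq\mathcal Q$ be finite and nonempty. Consider the finite zero-sum game in which one player chooses $Q\in\mathcal Q_0$ and the other chooses a sum $X$ of $m$ members of $\mathcal Q_0$. The second player pays $\iota(Q-X)$. Against any mixed strategy, $m$ independent draws from that strategy cost at most $2n/m$, by (12). By the minimax theorem, there is a random sum $X$ such that

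$$\mathsf E\,\iota(Q-X)\le2n/m\quad\text{for all }Q\in\mathcal Q_0.$$

Now apply (12) to independent copies $X_0,\dots,X_m$ of $X$. Some realization $Y$ of $X_1+\dots+X_m$ satisfies $\mathsf E\,\iota(X_0-Y)\le2n/m$. This $Y$ is a sum of $m^2$ members of $\mathcal Q_0$. By (5), for every $Q\in\mathcal Q_0$,

$$\iota(Q-Y)\le\mathsf E\,\iota(Q-X_0)+\mathsf E\,\iota(X_0-Y)\le4n/m.$$

So $(\tau I+Y)^{-1}\in\mathcal K$ has the required property for all $Q\in\mathcal Q_0$.

For each $Q$, the matrices with this property form a closed subset of the compact set $\mathcal K$. We have shown that these subsets have the finite intersection property. Their intersection is therefore not empty. □

*Proof of Theorem 4.3:* **1. Explosion.** By F1, $\|\varepsilon\|^2\le2N$ with probability at least $1-2e^{-cn}$. Choose at most $k^0$ linearly independent columns of $[I,\Gamma_0]$ whose span contains $u+\Gamma_0v$. Let $Q^0$ be the corresponding trimmed precision matrix at $\beta^0$. Then

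$$\|y-h(\beta^0)\|^2_{Q^0}\le\|\Gamma_0\varepsilon\|^2_{\Sigma_0^{-1}}\le\|\varepsilon\|^2,$$

so $Q^0\in\mathcal Q$. The difference $\Sigma_0^{-1}-Q^0$ has rank at most $k^0$. By Lemma 4.2, $\Sigma_0^{-1}\tilde\Sigma$ has at most $k^0+4n/m\le k^0+\eta n$ eigenvalues above 1.

**2. Implosion.** Let $Q_1,\dots,Q_{m^2}\in\mathcal Q$ correspond to parameters $\beta_i$. Put

$$G=\tau I+\sum_iQ_i,\qquad \mu=G^{-1}\sum_iQ_ih(\beta_i),\qquad W=(\Sigma_0+\Lambda G^{-1})^{-1}.$$

Completing the square gives

$$\|y-\mu\|_G^2\le\tau\|y\|^2+\sum_i\|y-h(\beta_i)\|^2_{Q_i}\le1+2Nm^2.$$

We have $W\preceq\Sigma_0^{-1}$ and $W\preceq G/\Lambda$. Also $y-\mu=\Gamma_0\varepsilon+z$, where $z$ is spanned by at most $k^0+1$ linearly independent columns of $[h(\beta^0)-\mu,I,\Gamma_0]$. By Lemma A.2,

$$\varepsilon^\top(M_W-\Pi)\varepsilon\le\|y-\mu\|_W^2\le(1+2Nm^2)/\Lambda. \tag{13}$$

Let $\tau>0$, the $\beta_i$ and all choices of columns vary freely. The resulting matrices $M_W-\Pi$ form a nonrandom set. It is covered by at most $2^{(n+N+1)(m^2+1)}$ rational functions of $m^2p+1$ variables and degree $(mnD)^C$. Its complexity is thus at most $C_\eta n$, where $C_\eta$ depends on $\eta$ and $K$ but not on $\Lambda$.

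Apply Lemma A.1(ii) with $t=n$ and $r=\lceil\eta n/2\rceil$. With probability at least $1-e^{-n}$, every matrix of this set with at least $r$ eigenvalues $\ge1/2$ has quadratic form at least $c_\eta n-1$, where $c_\eta>0$ does not depend on $\Lambda$. For large $\Lambda$ and $n$, this exceeds the right side of (13).

By Lemma A.2, $W\Sigma_0$ therefore has at most $k^0+r$ eigenvalues $\ge1/2$. Hence $\Sigma_0^{-1}G^{-1}$ has at most $k^0+r\le k^0+\eta n$ eigenvalues below $1/\Lambda$. This property is preserved under limits, so it holds for all elements of $\mathcal K$, including $\tilde\Sigma$. □

*Proof of Proposition 4.4:* (i) Replace the first $k^0$ observations by zero. The law of $\hat\Sigma$ then does not depend on $\sigma$. Choose $\sigma$ so large that $P(\|\hat\Sigma\|<\sigma^2/\Lambda)\ge1/2$. On this event, $\Sigma_0/\Lambda-\hat\Sigma$ is positive definite on the first $k^0$ coordinates. So at least $k^0$ relative eigenvalues lie below $1/\Lambda$.

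(ii) Let the first $k^0$ observations have standard deviation 1 and the next $k^0$ have standard deviation $2\Lambda$. This law arises by contamination both from $\sigma=1$ and from $\sigma=2\Lambda$. The estimate $\hat\sigma^2$ cannot be within the factor $\Lambda$ of both $1$ and $4\Lambda^2$. The claim follows because $\hat\sigma^2/\sigma^2$ is a relative eigenvalue of multiplicity at least $2k^0$. □

*Proof of Corollary 4.5:* The first bound follows from Theorem 3.1(ii) and Proposition 2.1.

For the second, put $g=\log(\hat f/f)$. Since $\bar p\le n$, we have $q/n\le1/\log n$. By Theorem 4.1 and Proposition 2.1, for $n\ge n_0$ each of the sets $\{g\le\log\Lambda\}$ and $\{g\ge-\log\Lambda\}$ has measure at least $\eta/2$.

Factor the four polynomials. Then $g$ is a constant $g_0$ plus at most $4q$ terms $\pm2\psi_a$, where

$$\psi_a(\omega)=\log|e^{i\omega}-a|-\log\max\{1,|a|\}.$$

We have $\psi_a\le\log2$, and $\int\psi_a=0$ by Jensen's formula. So $\int|\psi_a|\le2\log2$ and $\int|g-g_0|\le12q$. Restricting this integral to each of the two sets gives $|g_0|\le\log\Lambda+24q/\eta$. Hence $\int|g|\le C'q$. □
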